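# What Control Cannot Perceive: The Resolution Limit of Empowerment-Based Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that maximizes empowerment learns a state representation along the way. Under deterministic dynamics, this representation is known to separate any two states reachable from a common start. We ask how much of this guarantee survives when each skill's outcome carries Gaussian noise of scale $\sigma$. We show that the minimal backward representation is a linear projection. If its rank is $k$, it separates any two such states more than $2\kappa\sigma\sqrt k$ apart, where $\kappa=0.6828\ldots$, whatever the size or shape of the reachable set. The constant is optimal, already for a fully actuated point mass. For convex reachable sets and projections within $\eta$ nats of optimal, the worst-case resolution is $\Theta\big(\sigma\sqrt k+\sigma k/\sqrt{\log(1/\eta)}\big)$. Finally, if skills can react to process noise, no finite resolution can be guaranteed, even for contractive dynamics at horizon two.

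## 1 Introduction

Empowerment is the capacity of the channel from an agent's behavior to its future state (Klyubin et al., 2005). Mutual information skill learning (MISL) maximizes it with a discriminator that infers the skill from the outcome (Gregor et al., 2016). Bastankhah, Broderick and Eysenbach (2026) proposed to read this discriminator as a pair of state representations, forward and backward. They proved that under deterministic dynamics the backward representation separates any two states reachable from a common start (their Proposition 5.8). It therefore supports every downstream reward when all pairs of states have such a start.

They also gave a stochastic counterexample (their Proposition 5.7). There, every action enters the two merged states with equal probability, so the agent has no say in which one it reaches. This leaves a basic question open: *how well must an agent control a feature before empowerment is forced to represent it?*

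A natural guess is that moving the feature by a few standard deviations of the noise is enough, since that makes the movement detectable. We show that the true threshold grows with the number of *other* features represented, and we determine it.

Our main tool is a minimum principle. All optimal skills lie at the same KL divergence from the average outcome. We bound how far the divergence of an unused target can fall below this level. That shortfall is the only room in which a controllable feature can go unnoticed.

We make four contributions:

1. We extend deterministic identifiability to Gaussian outcomes, with resolution $2\kappa\sigma\sqrt k$ for every compact reachable set (Sections 4 and 5.1).
2. We construct a linear system showing that $\kappa$ cannot be lowered. Its representations fail a simple downstream task (Section 5.2).
3. We determine, up to constants, the resolution of approximately optimal projections for convex reachable sets (Section 5.3).
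4. We show that no such guarantee extends to general closed-loop skills under process noise (Section 5.4).

## 2 Related Works

**Identifiability through control.** Reizinger et al. (2025) prove identifiability for a contrastive MISL method, assuming diverse skills and a particular parameterization. Zhang et al. (2026) study identifiability of controlled world models. Toso et al. (2026) show that action reconstruction preserves controllable directions. In our setting the objective selects the actions, and the issue is which directions it leaves unused.

**Empowerment and its geometry.** Eysenbach et al. (2022) and Ji et al. (2026) describe empowerment as the KL radius of the achievable outcome distributions. We start from that description. Salge et al. (2013) compute empowerment for linear Gaussian models by water-filling, which can give weak directions zero power. That calculation needs an average-power constraint and does not apply to a general reachable set.

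**Peak-constrained Gaussian channels.** The study of optimal bounded inputs goes back to Smith (1971). Dytso et al. (2019) determine when one sphere is the optimal input on a ball. Dytso et al. (2024) determine when two points are optimal on a small planar ellipse, so that the minor axis is unused. Our ellipsoid combines the Bessel estimates used in the first paper with the divergence decomposition used in the second. One step of our minimum principle adapts the data-processing argument that bounds each atom of an optimal input by $e^{-C}$, where $C$ is the capacity (see Dytso et al., 2021). We know of no earlier dimension-only bound on the distance from an arbitrary input set to the affine hull of its optimal input.

## 3 Preliminaries

States lie in $\mathbb R^d$, and a skill $z$ indexes a policy. The empowerment of a start state is

$$\mathcal E(x_0)=\max_{p(z\mid x_0)} I(Z;X^+\mid x_0).$$

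For the *$n$-step objective*, $X^+$ is the state at time $n$. For the *discounted objective*, it is the state at an independent geometric time $T\ge1$. All outcome densities below are positive and continuous, so Bayes' rule defines the posterior $p(z\mid x_0,x^+)$ everywhere.

**Definition 3.1 (Minimal representations; Bastankhah et al., 2026).** Fix an optimal prior at every start. The *backward* representation has $\psi(x)=\psi(\hat x)$ exactly when $p(\cdot\mid x_0,x)=p(\cdot\mid x_0,\hat x)$ for all $x_0$. The *forward* representation has $\phi(x_0)=\phi(\hat x_0)$ exactly when $p(\cdot\mid x_0,x)=p(\cdot\mid \hat x_0,x)$ for all $x$.

**Notation.** Logarithms are natural, $D$ is KL divergence, $|\cdot|$ is the Euclidean norm, and $\Pi_U$ is orthogonal projection onto $U$. We write $\xi$ for an independent standard Gaussian vector, and $t_\pm=\max\{\pm t,0\}$. Let $u=1.3247\ldots$ be the real root of $u^3=u+1$ (the plastic number), and set

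$$\kappa^2=\log u+\frac1u-\frac{u}{1+u}=\log u+\frac2u-u=0.4662\ldots \tag{1}$$

The two expressions agree because $u/(1+u)=u^{-2}=u-1/u$.

## 4 MISL Representations Under Gaussian Noise

We first specify the noise model and identify the form that the backward representation takes in it.

**Definition 4.1 (Gaussian outcomes).** A problem has *Gaussian outcomes* if each start $x_0$ has a compact *reachable set* $\mathcal R(x_0)\subset\mathbb R^d$ with two properties. Each skill has a *target* $m(z)\in\mathcal R(x_0)$ and outcome $X^+=m(z)+\sigma\xi$. Every distribution on $\mathcal R(x_0)$ is the target distribution of some skill prior.

With deterministic skills and a compact set of targets, this covers three settings:

- The one-step objective for nonlinear dynamics $x'=f(x,a)+\sigma\xi$.
- The $n$-step objective for deterministic dynamics and closed-loop skills, when the discriminator reads the final state through a Gaussian sensor. This is the setting of the deterministic guarantee with measurement noise added.
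- The $n$-step objective for linear dynamics with nondegenerate Gaussian process noise and open-loop skills, after whitening the outcome.

Let $H(x_0)$ be the affine hull of the support of the optimal target distribution. Let $U(x_0)$ be the linear subspace parallel to it, and let $U$ be the span of all the $U(x_0)$.

**Lemma 4.2.** *Under Gaussian outcomes, $\psi(x)=\psi(\hat x)$ if and only if $\Pi_Ux=\Pi_U\hat x$.*

*Proof.* The ratio of the posteriors at $x$ and $\hat x$ is proportional to $\exp(\langle m(z),x-\hat x\rangle/\sigma^2)$. The posteriors agree exactly when this is almost surely constant, that is, when $x-\hat x\perp U(x_0)$. Now require this for every $x_0$. ∎

We call $k=\dim U$ the *rank* of the representation.

## 5 Theoretical Results

Section 5.1 bounds what the representation can discard, and Section 5.2 shows that the bound is sharp. Section 5.3 then drops exact optimality. Section 5.4 allows skills to react to the noise.

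### 5.1 Capturing controllable features despite noise

**Theorem 5.1 (Resolution).** *Assume Gaussian outcomes, and let $\psi$ have rank $k$. Every point of $\mathcal R(x_0)$ is within distance $\kappa\sigma\sqrt k$ of $H(x_0)$. Consequently, any two states $x,\hat x$ reachable from a common start satisfy*

$$|x-\hat x|^2\le|\Pi_U(x-\hat x)|^2+4\kappa^2\sigma^2k .$$

*In particular, $\psi(x)=\psi(\hat x)$ implies $|x-\hat x|\le2\kappa\sigma\sqrt k$.*

Proof in Appendix B.

**Implication.** The bound vanishes as $\sigma\to0$, in agreement with the deterministic guarantee. It does not involve the ambient dimension, the diameter of the reachable set, or the value of the empowerment. However large the range of the $k$ represented features, they can hide only a bounded amount of motion in the others.

The theorem rests on the following lemma. Write $N_m=\mathcal N(m,I)$.

**Lemma 5.2 (Minimum principle).** *Let $P$ be a compactly supported distribution on $\mathbb R^k$, and let $\mu=\int N_m\,dP(m)$. If $D(N_m\|\mu)=C$ for $P$-almost every $m$, then*

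$$D(N_y\|\mu)\ge C-\tfrac12\kappa^2k\qquad\text{for every }y\in\mathbb R^k .$$

**Geometric intuition.** Take $\sigma=1$. No reachable target has divergence above the empowerment $C$. A target at height $h$ over $H(x_0)$ has the divergence of its foot plus $h^2/2$. It can therefore be far from $H(x_0)$ only if the average outcome is unusually dense near its foot. That requires many skills to crowd around the foot, which lowers their own divergence. But their divergence must equal $C$.

### 5.2 The constant cannot be improved

For $d>k\ge9$, put $R=\sqrt{u(k-1)}$ and $r=\sqrt{\kappa^2k-4}$. Consider

$$x_{t+1}=\alpha x_t+Ba_t+\sigma\xi_t,\qquad |a_t|\le1,\qquad B=\sigma\,\mathrm{diag}(R\,I_k,\ r\,I_{d-k}). \tag{2}$$

The choice $\alpha=1$ gives a point mass, and $\alpha=0$ gives position control.

**Theorem 5.3 (Sharpness).** *Take $\alpha=1$ with the one-step objective, or take $\alpha=0$ with any $n$-step or discounted objective. Skills may be arbitrary closed-loop policies.*

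1. *For every choice of optimal priors, $\psi$ retains exactly the first $k$ coordinates. It therefore merges two states reachable from a common start at distance $2\sigma\sqrt{\kappa^2k-4}$.*
2. *A uniform prior over the constant actions $(\theta,0)$, $\theta\in S^{k-1}$, is optimal at every start. Under this prior, $\phi$ also discards the last $d-k$ coordinates.*

Proof in Appendix C.

**Implication.** Let $2\sigma\rho_k$ be the largest distance that a rank-$k$ representation can collapse within one reachable set. Theorems 5.1 and 5.3 give

$$\kappa^2k-4\ \le\ \rho_k^2\ \le\ \kappa^2k .$$

With $k=100$, a coordinate that the agent can move by $\pm6.5\sigma$ may be discarded, while one that it can move by $\pm6.9\sigma$ cannot. The example is well conditioned, since $R/r\to1.685\ldots$ as $k\to\infty$. The number of discarded coordinates is arbitrary.

**Corollary 5.4 (Downstream failure).** *Take $\alpha=1$, $x_0=0$, the prior in Theorem 5.3(2), and the reward $\mathbf 1\{|x^{(d)}|\le\sigma r\}$. A policy that sees the state achieves long-run average reward at least $1-1/r^2$. Every policy that sees only the history of $\phi$, $\psi$ and its own actions achieves $0$.*

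### 5.3 Approximately optimal representations

Training does not reach the exact optimum, so we next allow an error in the objective.

**Definition 5.5.** A subspace $U$ is *$\eta$-sufficient* at $x_0$ if some skill prior satisfies $I(Z;\Pi_UX^+\mid x_0)\ge\mathcal E(x_0)-\eta$.

For example, suppose a discriminator reads the outcome through a linear layer, and its variational lower bound comes within $\eta$ of the empowerment. Then the row space of that layer is $\eta$-sufficient. Minimality is not assumed.

**Theorem 5.6.** *Assume Gaussian outcomes. Let $0<\eta\le\frac12$ and $L=\log(1/\eta)$.*

1. *Suppose $\mathcal R(x_0)$ is convex and $U$ is $\eta$-sufficient with dimension $k\ge2$. If $x,\hat x\in\mathcal R(x_0)$ and $\Pi_Ux=\Pi_U\hat x$, then $|x-\hat x|\le19\sigma(k+1)$. If $L\ge10$, then also*
$$|x-\hat x|\le\frac{32\,\sigma k}{\sqrt{\min\{L,8k\}}}.$$
2. *For every $k\ge9$, there is an instance of these hypotheses with*
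$$|x-\hat x|\ge\frac{\sigma(\kappa^2k-4)}{\sqrt{\max\{L,10\}}}.$$

Proof in Appendix D, which also shows that convexity is needed.

**Implication.** Together with Theorem 5.3, this determines the worst-case resolution as

$$\Theta\!\left(\sigma\sqrt k+\frac{\sigma k}{\sqrt{\log(1/\eta)}}\right),$$

uniformly over $k\ge9$ and $0<\eta\le\frac12$. At any fixed training error, the resolution is linear in $k$. Guaranteeing the $\sqrt k$ rate of the exact optimum requires an exponentially small error.

### 5.4 Feedback removes the guarantee

When noise enters at every step, a closed-loop skill can react to it, and its outcome need not be Gaussian. One might expect Theorem 5.1 to persist if the dynamics damp the noise. It does not.

Let the state be $(y,v,w)\in\mathbb R^k\times\mathbb R\times\mathbb R$ and the action be $(\theta,s)\in S^{k-1}\times\{\pm1\}$. With $R$ as above, let $x_{t+1}=f(x_t,a_t)+\sigma\xi_t$, where

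$$f\big((y,v,w),(\theta,s)\big)=\Big(\big(\sigma R-\ell\,(sw)_-\big)_+\,\theta,\ \ sb,\ \ 0\Big). \tag{3}$$

The map $f$ is $\ell$-Lipschitz in the state. At every step, the agent chooses between two rooms, $v\approx b$ and $v\approx-b$. The variable $w$ acts as a wind: choosing the room against it shortens the agent's reach in $y$.

**Theorem 5.7.** *Let $0<\ell\le1$, $k\ge2000/\ell^2$ and $n\ge2$, and let $b,\sigma>0$ be arbitrary. For the $n$-step objective in (3), every choice of optimal priors makes $\psi$ invariant to $v$ and $w$. There is an optimal choice for which $\phi$ is constant.*

Proof in Appendix E.

**Implication.** Without the noise term, the states $(\sigma R\theta,\pm b,0)$ form a closed set, and each reaches every other in one step. The connectivity condition of the deterministic guarantee therefore holds. With noise and $n=1$, Theorem 5.1 separates the rooms once $b>\kappa\sigma\sqrt{k+2}$. With $n\ge2$ the rooms are merged, however large $b/\sigma$ is.

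**Intuition.** Committing to a room conveys at most one bit, regardless of the distance between rooms. Opposing the wind costs on the order of $\ell\sqrt k$ nats. Optimal skills therefore let the wind choose the room.

## 6 Conclusion

Under noise, empowerment represents a controllable feature only when using it is worth the information lost elsewhere. For Gaussian outcomes, the deterministic identifiability guarantee extends to resolution $2\kappa\sigma\sqrt k$, with no smaller constant. A fixed optimization error coarsens this to order $\sigma k$ on convex reachable sets, and feedback can remove the guarantee entirely.

**Limitations.** Our positive results need Gaussian outcomes. Theorem 5.7 rules out a general closed-loop extension, but its dynamics are nonlinear. We have no upper bound for closed-loop linear systems with $n\ge2$, or for the discounted objective. Theorem 5.6 concerns linear bottlenecks, and its constants are not sharp.

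## A Background Facts

By rescaling, we take $\sigma=1$ in all proofs. For a target $M\sim P$, write $\mu_P$ for the law of $M+\xi$, and put $I(P)=I(M;M+\xi)$. Facts F1–F3 are standard (Polyanskiy and Wu, 2025).

**F1.** For any skill prior and any distribution $\nu$,
$$\mathbb E\,D(P_{X^+\mid Z}\|\nu)=I(Z;X^+)+D(P_{X^+}\|\nu).$$

**F2 (Donsker–Varadhan).** $D(P\|Q)\ge\mathbb E_Pg-\log\mathbb E_Qe^{g}$ whenever both expectations are finite.

**F3.** On $\mathbb R^k$, $I(P)\le\frac k2\log(1+\mathbb E|M|^2/k)$.

**F4 (Chan et al., 2005).** On a compact set $\mathcal R$, the maximum $C$ of $I(P)$ is attained. A maximizer $P$ satisfies $D(N_m\|\mu_P)\le C$ for all $m\in\mathcal R$, with equality $P$-almost surely.

**F5.** Let $\theta$ be uniform on $S^{k-1}$, $k\ge2$, and put $\Lambda(s)=\log\mathbb Ee^{s\theta_1}$. Then
$$e^{\Lambda(s)}=\Gamma(k/2)\,(2/s)^{k/2-1}I_{k/2-1}(s)=\prod_{i\ge1}\big(1+s^2/\zeta_i^2\big),$$
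where $\zeta_i$ are the positive zeros of the Bessel function $J_{k/2-1}$ (DLMF 10.21.15). For $s>0$ (Amos, 1974),
$$\Lambda'(s)=\frac{I_{k/2}(s)}{I_{k/2-1}(s)}\le\frac{2s}{(k-1)+\sqrt{(k-1)^2+4s^2}} .$$

## B Proof of the Resolution Bound

**Proof of Lemma 5.2.** Translate so that $y=0$. Tilt $P$ toward the origin by setting

$$J=\mathbb E_P\,e^{-|M|^2/(2(1+u))},\qquad dQ=J^{-1}e^{-|m|^2/(2(1+u))}\,dP,\qquad s=\mathbb E_Q|M|^2/k .$$

*Step 1: the divergence at the origin.* A Gaussian integral gives

$$\mathbb E\,e^{-|m+\xi|^2/(2u)}=(1+1/u)^{-k/2}\,e^{-|m|^2/(2(1+u))}.$$

Applying F2 with $g(x)=-|x|^2/(2u)$ yields

$$D(N_0\|\mu)\ge\frac k2\Big[\log\Big(1+\frac1u\Big)-\frac1u\Big]-\log J. \tag{4}$$

*Step 2: the divergence on the support.* Since $Q\ll P$, the hypothesis and F1 give $C=I(Q)+D(\mu_Q\|\mu)$. By data processing,

$$D(\mu_Q\|\mu)\le D(Q\|P)=-\frac{ks}{2(1+u)}-\log J.$$

The function $\log(1+s)-s/(1+u)$ is maximized at $s=u$, so F3 gives

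$$C\le\frac k2\Big[\log(1+u)-\frac u{1+u}\Big]-\log J. \tag{5}$$

Subtracting (4) from (5) cancels $\log J$. By (1), what remains is $C-D(N_0\|\mu)\le\kappa^2k/2$. ∎

**Proof of Theorem 5.1.** Choose Euclidean coordinates in which $H(x_0)=\mathbb R^{k_0}\times\{0\}$, where $k_0\le k$. The optimal outcome law factors as $\mu\otimes N_0$. By F4, Lemma 5.2 applies to the first factor with $C=\mathcal E(x_0)$. (If $k_0=0$, then $C=0$ and the lemma's conclusion is trivial.) For $(y_1,y_2)\in\mathcal R(x_0)$, F4 now gives

$$C\ge D(N_{y_1}\|\mu)+\tfrac12|y_2|^2\ge C-\tfrac12\kappa^2k_0+\tfrac12|y_2|^2 .$$

Hence $|y_2|\le\kappa\sqrt{k_0}$. Since $U(x_0)\subseteq U$, any $x,\hat x\in\mathcal R(x_0)$ satisfy

$$|\Pi_{U^\perp}(x-\hat x)|\le|\Pi_{U(x_0)^\perp}(x-\hat x)|\le2\kappa\sqrt k.$$

Pythagoras' theorem and Lemma 4.2 finish the proof. ∎

## C Proofs of Sharpness

All three constructions use one estimate. Let $k\ge2$ and $R^2=u(k-1)$. Let $\mu_R$ be the law of $R\theta+\xi$, with $\theta$ uniform on $S^{k-1}$. By symmetry, $D(N_m\|\mu_R)=K(|m|)$ for some function $K$. Put

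$$C_k=K(R),\qquad\Delta=K(R)-K(0).$$

By F1, $C_k$ is the mutual information of the uniform distribution on the sphere of radius $R$.

**Lemma C.1.** *We have $2\Delta>\kappa^2k-4$, and*

$$K(\rho)\le C_k-(1-\rho^2/R^2)\,\Delta\qquad(0\le\rho\le R). \tag{6}$$

*Proof.* The density of $\mu_R$ with respect to $N_0$ is $\exp(\Lambda(R|x|)-R^2/2)$. Thus, for $|m|=\rho$,

$$K(\rho)=\tfrac12(\rho^2+R^2)-\mathbb E\,\Lambda(R|m+\xi|). \tag{7}$$

Recall that $|m+\xi|^2$ has the law of $\chi^2_{k+2N}$, where $N$ is Poisson with mean $\rho^2/2$.

*Step 1: inequality (6).* By the product formula in F5, $F(v)=\Lambda(R\sqrt v)$ is concave. Let $c_i=\mathbb EF(\chi^2_{k+2i})$. With independent summands,

$$c_{i+1}-c_i=\mathbb E\big[F(\chi^2_{k+2i}+\chi^2_2)-F(\chi^2_{k+2i})\big],$$

which is nonincreasing in $i$. The second derivative of $\mathbb Ec_N$ in the Poisson mean is $\mathbb E[c_{N+2}-2c_{N+1}+c_N]\le0$. By (7), $K$ is therefore convex as a function of $\rho^2$. It lies below its chord, which is (6).

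*Step 2: the size of $\Delta$.* Put $j=k-1$. Define $G$ on $[0,\infty)$ by $G(0)=0$ and $G'(v)=1/(1+\sqrt{1+4v})$. Then $-\frac12\le G''\le0$. By F5, the function $jG(s^2/j^2)-\Lambda(s)$ is nondecreasing in $s\ge0$.

Take $|m|=R$. Since $|m+\xi|$ stochastically dominates $|\xi|$, equation (7) gives

$$\Delta\ge\tfrac12uj-j\,\big[\mathbb EG(V_1)-\mathbb EG(V_0)\big],\qquad V_1=\frac{u|m+\xi|^2}{j},\quad V_0=\frac{u|\xi|^2}{j}.$$

Here $\mathbb EV_0=uk/j\ge u$, $\mathbb EV_1=\mathbb EV_0+u^2$, and $\operatorname{Var}V_0=2ku^2/j^2$. Jensen's inequality gives $\mathbb EG(V_1)\le G(\mathbb EV_1)$. Taylor's theorem gives $\mathbb EG(V_0)\ge G(\mathbb EV_0)-\frac14\operatorname{Var}V_0$. Increments of a concave function decrease, so

$$2\Delta\ge j\,\big[u-2G(u+u^2)+2G(u)\big]-u^2k/j .$$

Differentiating in $t$ shows that $G(t+t^2)=t-\frac12\log(1+t)$. Apply this at $t=u$ and at $t=1/u$, noting that $u^{-1}+u^{-2}=u$. The bracket equals $\log u+2/u-u=\kappa^2$. Finally, $k/j\le2$ and $\kappa^2+2u^2<3.98$. ∎

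**Proof of Theorem 5.3.** Let $A=(A_1,A_2)\in\mathbb R^k\times\mathbb R^{d-k}$ be the action that immediately precedes the outcome. In each case of the theorem, $X^+-\alpha x_0=BA+\xi$, with $\xi$ independent of $(Z,A)$.

Put $\nu=\mu_R\otimes N_0$. For $|a|\le1$, inequality (6) gives

$$D(N_{Ba}\|\nu)=K(R|a_1|)+\tfrac12r^2|a_2|^2\le C_k-(1-|a_1|^2)\big(\Delta-\tfrac12r^2\big).$$

By Lemma C.1, $\Delta>r^2/2$. By F1,

$$I(Z;X^+)=I(A;X^+)-I(A;X^+\mid Z)\le\mathbb E\,D(N_{BA}\|\nu)\le C_k .$$

The uniform prior over the constant actions $(\theta,0)$ attains $C_k$. Every optimal prior therefore gives equality throughout, which has three consequences:

- $|A_1|=1$ almost surely, so $A_2=0$.
- $BA+\xi$ has law $\nu$. Comparing characteristic functions shows that $A_1$ is uniform on the sphere.
- $I(A;X^+\mid Z)=0$. Distinct actions give distinct Gaussians, so $A$ is almost surely a function of $Z$.

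The posterior is thus proportional to

$$p^*(dz\mid x_0)\,\exp\big(R\,\langle A_1(z),(x^+-\alpha x_0)_{1:k}\rangle\big).$$

As in Lemma 4.2, $\psi$ retains exactly the first $k$ coordinates. It merges the two targets $\alpha x_0\pm re_d$, where $e_d$ is the last basis vector. Under the constant-action prior, the posterior depends on $x_0$ only through its first $k$ coordinates. ∎

**Proof of Corollary 5.4.** Write $v_t=x_t^{(d)}$. A policy that sees the state can push $v_t$ toward zero by $\min\{r,|v_t|\}$. Then

$$\mathbb Ev_{t+1}^2=\mathbb E(|v_t|-r)_+^2+1\le\mathbb Ev_t^2-r^2\Pr(|v_t|>r)+1 .$$

Summing gives $\frac1T\sum_{t<T}\Pr(|v_t|>r)\le1/r^2$.

Now take a policy that sees only the representations. By induction, its actions are functions of its private randomness and the first $k$ noise coordinates. They are independent of the noise in coordinate $d$. Given the actions, $v_t$ is Gaussian with variance $t$. Hence $\Pr(|v_t|\le r)\le2r/\sqrt{2\pi t}\to0$. ∎

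## D Proofs for Approximate Optimality

**Proof of Theorem 5.6(1).** Write $C=\mathcal E(x_0)$. Translate so that the two states are $\pm he$, where $h>0$ and $e\perp U$ is a unit vector. Subscripts $U$ and $e$ denote components. By hypothesis, there is a random target $M$ such that $Y=M+\xi$ satisfies $I(M;Y_U)\ge C-\eta$.

For $0<\tau<1$ and an independent $S\in[-1,1]$, set

$$M'=(1-\tau)M+\tau hSe,\qquad Y'=M'+\xi .$$

By convexity, $M'\in\mathcal R(x_0)$. The variable $Y'_U$ has the law of $(1-\tau)Y_U$ plus independent Gaussian noise. Adding independent noise cannot lower differential entropy, so

$$I(M';Y')\ge I(M;Y'_U)\ge C-\eta+k\log(1-\tau). \tag{8}$$

*Step 1: the linear bound.* Take $S$ uniform on $[-1,1]$ and $\tau=1/(k+1)$, so that $k\log(1-\tau)\ge-1$. Then

$$C\ge I(M,S;Y')\ge I(M;Y'_U)+I(S;Y'\mid M)\ge C-\eta-1+\log\frac{2\tau h}{\sqrt{2\pi \mathrm e}} .$$

Hence $2h\le \mathrm e^{3/2}\sqrt{2\pi \mathrm e}\,(k+1)<19(k+1)$.

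For the second bound, we may enlarge $\eta$ and assume $10\le L\le8k$. Put $t=\sqrt L$. If $h\le t$, the bound is immediate. Otherwise take $\tau=t/h$ and $S$ uniform on $\{\pm1\}$.

*Step 2: an event that is rare for $Y$ and common for $Y'$.* By the chain rule,

$$I(M;Y_e\mid Y_U)\le C-I(M;Y_U)\le\eta.$$

Draw $\tilde M$ from the law of $M$ given $Y_U$, using an independent random seed. The divergence of the law of $(M,Y_U,Y_e)$ from that of $(\tilde M,Y_U,Y_e)$ equals $I(M;Y_e\mid Y_U)$. Pinsker's inequality gives

$$\Pr(|Y_e-\tilde M_e|\ge t)\le\Pr(|\xi_e|\ge t)+\sqrt{\eta/2}\le \exp(-t^2/2)+\sqrt{\eta/2}\le2\sqrt\eta .$$

Fixing the seed yields a function $c$ such that the set $E=\{y:|y_e-c(y_U)|\ge t\}$ has $\Pr(Y\in E)\le2\sqrt\eta$.

Given $(M,\xi)$, the two possible values of $Y'$ differ by $2te$. At least one of them lies in $E$, so $\Pr(Y'\in E)\ge\frac12$.

*Step 3: mixing the two skill sets.* Use $M'$ with probability $p=\sqrt\eta$, and $M$ otherwise. Let $\bar\mu$ be the resulting outcome law, and let $\mu'$ be the law of $Y'$. Then $\bar\mu(E)\le3\sqrt\eta$. Data processing through $\mathbf 1_E$ gives

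$$D(\mu'\|\bar\mu)\ge\tfrac12\log\frac1{3\sqrt\eta}-\log2\ge\frac L4-1.243 .$$

Apply F1 to each component of the mixture with $\nu=\bar\mu$, and use (8). The mixture has mutual information at most $C$, so

$$C\ge C-\eta+p\,\big[k\log(1-\tau)+L/4-1.243\big].$$

Since $\eta/p\le\exp(-5)<0.007$, we obtain

$$-k\log(1-\tau)\ge L/4-1.25\ge L/8.$$

Also $-\log(1-\tau)\le\tau/(1-\tau)=t/(h-t)$. Therefore $h\le\sqrt L+8k/\sqrt L\le16k/\sqrt L$. ∎

**Proof of Theorem 5.6(2).** We may decrease $\eta$ and assume $L\ge10$. Put $h=\Delta/\sqrt L>0$. Take the one-step objective for $x'=a+\xi$, with actions in the double cone

$$\mathcal R=\{(m,t)\in\mathbb R^k\times\mathbb R:\ |m|/R+|t|/h\le1\}.$$

On $\mathcal R$, inequality (6) gives $K(|m|)\le C_k-(1-|m|/R)\Delta\le C_k-\sqrt L\,|t|$.

Let $\nu$ be the mixture of $\mathcal N(0,1)$, with weight $1-\eta/2$, and the Laplace density $\frac12\exp(-|x|)$, with weight $\eta/2$. If $|t|\le2\sqrt L$, keeping only the Gaussian component gives

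$$D(N_t\|\nu)\le t^2/2-\log(1-\eta/2)\le\sqrt L\,|t|+\eta .$$

If $|t|>2\sqrt L$, keeping only the Laplace component gives

$$D(N_t\|\nu)\le\log(4/\eta)+|t|+\mathbb E|\xi|-\tfrac12\log(2\pi \mathrm e)\le L+1+|t|\le\sqrt L\,|t| .$$

The last step uses $2\sqrt L(\sqrt L-1)\ge L+1$.

Every target thus has divergence at most $C_k+\eta$ from $\mu_R\otimes\nu$. By F1, the empowerment is at most $C_k+\eta$. The uniform distribution on $RS^{k-1}\times\{0\}$ conveys $C_k$ through $U=\mathbb R^k\times\{0\}$, so $U$ is $\eta$-sufficient. The poles $(0,\pm h)$ have the same projection, and their distance is $2\Delta/\sqrt L>(\kappa^2k-4)/\sqrt L$. ∎

**Why convexity is needed.** Take a compact subset of $U$ with capacity $C$ and optimal outcome law $\mu$. Add two targets $\pm he$, with $e\perp U$. By F4, every target has divergence at most $\log(\mathrm e^C+2)$ from the mixture $(\mathrm e^C\mu+N_{he}+N_{-he})/(\mathrm e^C+2)$. So $U$ is $2\mathrm e^{-C}$-sufficient for every $h$, and $C$ can be arbitrarily large.

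## E Proof of the Feedback Construction

**Proof of Theorem 5.7.** Fix any start and any policy, possibly randomized or history dependent. Let $(\Theta,S)$ be its action at time $n-1$, and let $W=w_{n-1}$. Since $n\ge2$, $W$ is standard Gaussian. With $\rho=(R-\ell(SW)_-)_+$, the outcome is

$$(Y,\ Sb+\xi_2,\ \xi_3),\qquad Y=\rho\,\Theta+\xi_1 ,$$

where the noise is independent of $(W,\Theta,S)$. Let $\nu$ be the law this triple would have if $Y\sim\mu_R$ and $S$ were an independent uniform sign.

*Step 1: a bound for every policy.* Data processing, the chain rule and convexity of $D$ give

$$D(P_{X^+}\|\nu)\ \le\ D(P_{Y,S}\|\mu_R\otimes\mathrm{Unif})\ \le\ D(P_S\|\mathrm{Unif})+\mathbb EK(\rho). \tag{9}$$

Let $p=\Pr(SW<0)$. Then $|\Pr(S=1)-\frac12|\le p$. Bounding KL by the $\chi^2$ divergence gives $D(P_S\|\mathrm{Unif})\le4p^2$.

On $\{SW<0\}$, we have $1-\rho^2/R^2\ge1-\rho/R\ge(\ell/R)\min\{1,|W|\}$. Since $\Pr(|W|\le t)\le t$,

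$$\mathbb E\big[\min\{1,|W|\}\,\mathbf 1\{SW<0\}\big]\ge\int_0^1(p-t)_+\,dt=\frac{p^2}2 .$$

Combining these estimates with (6) and (9),

$$D(P_{X^+}\|\nu)\le C_k-p^2\Big(\frac{\ell\Delta}{2R}-4\Big). \tag{10}$$

For $k\ge2000/\ell^2$, we have $\Delta\ge0.23k$ and $R\le1.16\sqrt k$. Hence $\ell\Delta/R>8$, and the coefficient of $p^2$ in parentheses is positive.

*Step 2: the optimum.* By F1 and (10), the empowerment is at most $C_k$. Consider the stationary policies that fix $\theta$ and take $s=\operatorname{sgn}(w)$, with $\operatorname{sgn}(0)=1$. With $\theta$ uniform, they attain $C_k$ from every start. Their outcome laws do not depend on the start, so $\phi$ is constant under this prior.

*Step 3: every optimum discards $v$ and $w$.* Under any optimal prior, F1 and (10) force $D(P_{X^+\mid Z=z}\|\nu)=C_k$ for almost every $z$. For such a skill, $p=0$ and the first inequality in (9) is an equality.

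By the chain rule, that equality requires the conditional law of $S$ given the outcome $(y,v,w)$ to be the same under the skill and under the reference model. The odds of $S=1$ in the two models are

$$\frac{\Pr(S=1\mid Y=y)}{\Pr(S=-1\mid Y=y)}\,\exp(2bv)\qquad\text{and}\qquad\exp(2bv).$$

So $S$ is uniform and independent of $Y$. The skill's outcome law is therefore

$$P_{Y\mid Z=z}\otimes\tfrac12(N_b+N_{-b})\otimes N_0 .$$

The last two factors do not depend on $z$, so they cancel in Bayes' rule. The posterior at every start is thus independent of $v$ and $w$, and so is $\psi$. ∎
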